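\documentclass[letterpaper,journal,final]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\title{A short proof of geometric stability for online semidefinite
control under recursive feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai recently proposed an online controller for nonlinear systems that
solves one semidefinite program per time step. The main theorem of that
work assumes that the programs remain feasible. It concludes asymptotic
stability and, under an additional nonsingularity condition, geometric
stability. Under the same feasibility assumption, we prove both
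conclusions, with the same constants, by evaluating the stability
constraint at one vector and applying the Cauchy--Schwarz inequality.
The proof uses neither nonsingularity nor optimality, and it needs no
bound on the cost of the first program. We also give a short proof of
the companion theorem for scalar systems whose input coefficient is
bounded away from zero on a compact set containing the origin.
\end{abstract}

\section{Introduction}

Linear matrix inequalities (LMIs) allow a feedback gain and a quadratic
Lyapunov function to be computed together \cite{boyd}. For a nonlinear
plant, one can freeze the state-dependent coefficients at the measured
state and solve a new semidefinite program (SDP) at every sampling
instant. The Lyapunov function then changes from step to step, and
stability of the frozen models no longer implies stability of the
closed loop.

Dai \cite{dai} addresses this difficulty with two constraints, imposed
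from time $t=1$ on. One prevents an update of the Lyapunov function from
raising its value at the current state. The other bounds the cost by a
constant $\bar\gamma$. The main result \cite[Thm.~2]{dai} states that
the origin is asymptotically stable if the programs remain feasible. If,
in addition, the computed matrices $P_t$ make $P_t-I$ nonsingular for
all $t$, it gives
\[
|x_t|^2\le\bar\gamma\,(1-\bar\gamma^{-1})^t\,|x_0|^2 .
\]
The purpose of this note is to simplify the proof of that theorem.

\emph{Related work.}
The controller and the Lyapunov function studied here are those of
\cite{dai}, which builds on the SDP form of the linear quadratic
regulator in \cite{formulas}. Comparing the Lyapunov functions of two
successive LMI solutions at the current state is an older idea, used in
predictive control by Kothare, Balakrishnan and Morari \cite{kothare}.

The proof in \cite{dai} rests on an auxiliary result
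\cite[Prop.~3]{dai} that converts the LMI for $P_t$ into Lyapunov
inequalities for $P_t^{-1}$, through a congruence and several Schur
complements. The conversion is carried out once for strict decrease and
once more for the geometric rate.

The shortest alternative that we know in the literature comes from Cohen
\emph{et al.} \cite[Lem.~4.3]{cohen}, who work with linear systems.
Starting from $P\succeq FPF^\top+I$ and $P\preceq\bar\gamma I$, they
form $G=P^{-1/2}FP^{1/2}$, obtain
$GG^\top\preceq(1-\bar\gamma^{-1})I$ by congruence, and pass from the
norm of $G^\top$ to that of $G$. After a Schur complement this applies
to Dai's program for $t\ge1$, and it already avoids the nonsingularity
condition. Both arguments show that the closed-loop matrix contracts
\emph{every} vector, at a rate determined by an upper bound on $P_t$.
At $t=0$ the program does not impose the bound $\bar\gamma$, so both
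need an extra hypothesis or a separate argument for the first step.

\emph{Contribution.}
We work only with the two states $x_t$ and $x_{t+1}$. For feasible
solutions and nonzero states, one substitution in the stability
constraint shows that $V_t=x_t^\top P_t^{-1}x_t$ satisfies
\begin{equation}\label{eq:key}
\frac1{V_{t+1}}\ \ge\ \frac1{V_t}+\frac1{|x_{t+1}|^2}.
\end{equation}
The theorem follows on inserting
$|x_{t+1}|^2\le\bar\gamma V_{t+1}$. No LMI is transformed, and no matrix
square root or operator norm appears. Since the cost bound is used at
time $t+1$, the first step is treated like all the others. Evaluating an
LMI at a vector is a standard device; the simplification comes from the
choice of vector and the reciprocal form of \eqref{eq:key}.

We also reprove the scalar result \cite[Thm.~1]{dai} under its original
assumption, without a Riccati equation and with a larger estimate of the
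region of attraction. The conditions for recursive feasibility proposed
in \cite{dai} are neither used nor examined here.

\emph{Outline.}
Section~\ref{sec:pre} describes the controller. Section~\ref{sec:scalar}
treats scalar systems. Section~\ref{sec:main} proves the main theorem
and does not depend on Section~\ref{sec:scalar}. Two examples follow in
Section~\ref{sec:case}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries and problem statement}\label{sec:pre}

\subsection{Notation}
We write $|x|$ for the Euclidean norm, $x(i)$ for the $i$th entry of
$x$, and $\col(x,y)$ for the vector that stacks $x$ on $y$. For
symmetric matrices, $M\succeq N$ means that $M-N$ is positive
semidefinite. A block marked $*$ is determined by symmetry. Time runs
over $t=0,1,\dots$, and $0^0=1$. Given $\bar\gamma\ge1$, we put
\[
\rho:=1-\bar\gamma^{-1}\in[0,1).
\]

\subsection{SDP formulation}
The plant is
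\begin{equation}\label{eq:plant}
x_{t+1}=A(x_t)x_t+B(x_t)u_t,
\end{equation}
where $A:\R^n\to\R^{n\times n}$ and $B:\R^n\to\R^{n\times m}$. These
maps are continuous in \cite{dai}, but we do not need that. Fix a
constant $\bar\gamma$. At time $t$, with $x_t$ and $P_{t-1}$ known,
Dai's controller solves
\begin{subequations}\label{eq:sdp}
\begin{align}
&\min_{Y_t,P_t,L_t,\gamma_t}\ \gamma_t\quad\text{subject to}\notag\\
&\begin{bmatrix}P_t-I&A(x_t)P_t+B(x_t)Y_t\\ *&P_t\end{bmatrix}
 \succeq0,\label{eq:stab}\\
&\begin{bmatrix}L_t&Y_t\\ *&P_t\end{bmatrix}\succeq0,\label{eq:perf}\\
&\ \tr P_t+\tr L_t\le\gamma_t,\label{eq:trace}\\
&\begin{bmatrix}x_t^\top P_{t-1}^{-1}x_t&x_t^\top\\ *&P_t\end{bmatrix}
 \succeq0\quad\text{if }t\ge1,\label{eq:link}\\
&\ \gamma_t\le\bar\gamma\quad\text{if }t\ge1.\label{eq:cap}
\end{align}
\end{subequations}
Here $P_t\in\R^{n\times n}$ and $L_t\in\R^{m\times m}$ are symmetric,
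$Y_t\in\R^{m\times n}$, and $\gamma_t\in\R$. The input
$u_t=Y_tP_t^{-1}x_t$ gives the closed loop
\begin{equation}\label{eq:loop}
x_{t+1}=F_tx_t,\qquad F_t:=A(x_t)+B(x_t)Y_tP_t^{-1}.
\end{equation}
The following routine observations, also made in \cite{dai}, show that
the controller is well defined while \eqref{eq:sdp} is feasible.

\begin{fact}\label{fact}
Every feasible point of \eqref{eq:sdp} satisfies
$I\preceq P_t\preceq\gamma_tI$. If \eqref{eq:sdp} is feasible, its
minimum is attained.
\end{fact}

\emph{Proof.}
The diagonal blocks of \eqref{eq:stab} and \eqref{eq:perf} give
$P_t\succeq I$ and $L_t\succeq0$. Hence
$P_t\preceq(\tr P_t)I\preceq\gamma_tI$. The matrix in \eqref{eq:perf} is
positive semidefinite with trace at most $\gamma_t$, so its entries lie
in $[-\gamma_t,\gamma_t]$. The feasible points with cost at most a given
number therefore form a compact set. \qedp

\subsection{Problem formulation}
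The solutions of \eqref{eq:sdp} need not be unique, so the controller
may generate several trajectories from one initial state. We call the
origin \emph{geometrically stable} if there are $c>0$ and
$\lambda\in[0,1)$ such that $|x_t|\le c\lambda^t|x_0|$ for all $t$ and
all trajectories starting in some neighborhood of the origin. This
implies asymptotic stability: these trajectories tend to zero, and they
satisfy $|x_t|<\varepsilon$ whenever $|x_0|<\varepsilon/c$. The problem
is to obtain $c=\sqrt{\bar\gamma}$ and $\lambda=\sqrt\rho$ from
feasibility of \eqref{eq:sdp}.

\section{Scalar systems}\label{sec:scalar}

Let $n=m=1$, and write $a,b$ for $A,B$. For this case \cite{dai} uses a
program that does not link successive times:
\begin{equation}\label{eq:scalar}
\begin{aligned}
&\min_{k,p,\ell,\gamma}\ \gamma\quad\text{subject to}\\
&(a(x)+b(x)k)^2p-p+1\le0,\\
&p\ge1,\qquad\ell\ge pk^2,\qquad\gamma\ge p+\ell.
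\end{aligned}
\end{equation}

\begin{assum}\label{as}
There are a compact set $\mathcal X\subset\R$ containing $0$ and
constants $\bar a,\underline b>0$ such that $|a(x)|\le\bar a$ and
$|b(x)|\ge\underline b$ on $\mathcal X$.
\end{assum}

The bound on $a$ is automatic when $a$ is continuous. In this section
$\bar\gamma:=1+\bar a^2/\underline b^2$, and $\bar r$ is the largest
$r\ge0$ with $[-r,r]\subseteq\mathcal X$.

\begin{prop}\label{prop}
Under Assumption~\ref{as}, for each $x\in\mathcal X$ the program
\eqref{eq:scalar} has exactly one minimizer
$(k(x),p(x),\ell(x),\gamma(x))$, and
$1\le p(x)\le\gamma(x)\le\bar\gamma$.
\end{prop}

\emph{Proof.} The argument is given in the Appendix. \qedp

\begin{thm}\label{thm:scalar}
Under Assumption~\ref{as}, apply $u_t=k(x_t)x_t$ from an initial state
with $|x_0|\le\bar r$. Then the trajectory is defined for all $t$, and
$x_t^2\le\rho^tx_0^2$. Moreover, with
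$\tilde p_t:=\max_{j\le t}p(x_j)$ and $\tilde V_t:=x_t^2/\tilde p_t$,
we have $\tilde V_t\le\rho^t\tilde V_0$.
\end{thm}

\emph{Proof.}
If $|x_t|\le\bar r$, the first constraint of \eqref{eq:scalar} and
Proposition~\ref{prop} give
\[
x_{t+1}^2\le\bigl(1-1/p(x_t)\bigr)x_t^2\le\rho\,x_t^2 .
\]
In particular $|x_{t+1}|\le\bar r$, and induction yields
$x_t^2\le\rho^tx_0^2$. The last claim follows from
$\tilde p_t\ge\tilde p_0$. \qedp

This contains \cite[Thm.~1]{dai}, where the initial state is restricted
to $|x_0|\le\bar r/\sqrt{\bar\gamma}$.

\section{Higher-dimensional systems}\label{sec:main}

We return to arbitrary $n$ and $m$ and to the program \eqref{eq:sdp}.
The next statement contains both parts of \cite[Thm.~2]{dai}.

\begin{thm}\label{thm:main}
Fix $\bar\gamma$. Consider a trajectory of \eqref{eq:loop} along which
$(Y_t,P_t,L_t,\gamma_t)$ is a feasible point of \eqref{eq:sdp}, for
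example an optimal one, for every $t\ge0$. Then $\bar\gamma\ge1$ and,
with $V_t:=x_t^\top P_t^{-1}x_t$,
\begin{align}
V_{t+1}&\le(1-\bar\gamma^{-1})\,V_t,\label{eq:decay}\\
|x_t|&\le\sqrt{\bar\gamma}\,(1-\bar\gamma^{-1})^{t/2}\,|x_0|
\label{eq:bound}
\end{align}
for all $t\ge0$. In particular, if \eqref{eq:sdp} remains feasible along
every trajectory that the controller generates from a neighborhood of
the origin, then the origin is geometrically, and hence asymptotically,
stable.
\end{thm}

\emph{Proof.}
Fact~\ref{fact} and \eqref{eq:cap} give $\bar\gamma\ge\gamma_1\ge1$ and
\begin{equation}\label{eq:sandwich}
V_0\le|x_0|^2,\qquad|x_t|^2\le\bar\gamma V_t\quad(t\ge1).
\end{equation}
Inequality \eqref{eq:decay} is trivial if $x_{t+1}=0$, so let
$x_{t+1}\ne0$, and hence $x_t\ne0$. Put
$W:=x_{t+1}^\top P_t^{-1}x_{t+1}$. Constraint \eqref{eq:link} at time
$t+1$ is the LMI form of $V_{t+1}\le W$; indeed, its quadratic form at
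$\col(1,-P_{t+1}^{-1}x_{t+1})$ equals $W-V_{t+1}$.

Now evaluate the quadratic form of \eqref{eq:stab} at $\col(w,-v)$,
where
\[
w:=P_t^{-1}x_{t+1}/W,\qquad v:=P_t^{-1}x_t/V_t .
\]
The off-diagonal block is $F_tP_t$, which maps $v$ to $x_{t+1}/V_t$.
Since $w^\top x_{t+1}=1$, the result is
\[
0\le\Bigl(\frac1W-|w|^2\Bigr)-\frac2{V_t}+\frac1{V_t}.
\]
By Cauchy--Schwarz, $w^\top x_{t+1}=1$ also gives
$|w|\ge1/|x_{t+1}|$. Therefore
\[
\frac1{V_t}\le\frac1W-|w|^2
\le\frac1{V_{t+1}}-\frac1{|x_{t+1}|^2}
\overset{\eqref{eq:sandwich}}{\le}\frac{\rho}{V_{t+1}},
\]
which proves \eqref{eq:key} and \eqref{eq:decay}. For $t\ge1$ we
conclude that
\[
|x_t|^2\le\bar\gamma V_t\le\bar\gamma\rho^tV_0
\le\bar\gamma\rho^t|x_0|^2 .
\]
For $t=0$, \eqref{eq:bound} holds because $\bar\gamma\ge1$. \qedp

\emph{On the feasibility assumption.}
The statement in \cite{dai} does not name the initial states for which
feasibility is assumed. Since \eqref{eq:bound} is proved for each
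trajectory separately, with constants depending only on $\bar\gamma$,
it holds on any set of initial states for which the assumption is made.

\emph{On the reciprocal inequality.}
If $t\ge1$ and $x_t\ne0$, summing \eqref{eq:key} and using
\eqref{eq:sandwich} gives
\[
\sum_{j=0}^{t}\frac{|x_t|^2}{|x_j|^2}\le\frac{|x_t|^2}{V_t}
\le\bar\gamma .
\]
Thus $\bar\gamma$ bounds the sum of the squared amplifications from all
earlier times to the present. This is a single-trajectory analogue of
the summability conditions of Barbashin type for exponential stability
of linear systems; see \cite{popa} for discrete-time versions.

\section{Case study}\label{sec:case}

\subsection{The first step}
This example shows that contraction of all vectors by the factor
$\sqrt\rho$ can fail at $t=0$. Take $n=2$, $B=0$, $\bar\gamma=3$ and
\[
A(x)=\diag\bigl(\tfrac12,\alpha(x(1))\bigr),
\]
where $\alpha$ is smooth, equals $\frac12$ on $[-\frac12,\frac12]$, and
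satisfies $\alpha(1)=\frac9{10}$. The trajectory from $x_0=\col(1,0)$ is
$x_t=2^{-t}x_0$.

Here $F_t=A(x_t)$ is diagonal. By a Schur complement, \eqref{eq:stab}
implies $P_t\succeq I+F_tP_tF_t$, and iterating gives
$P_t\succeq(I-F_t^2)^{-1}$. These lower bounds are
\[
P_0=\diag\bigl(\tfrac43,\tfrac{100}{19}\bigr),\qquad
P_t=\tfrac43I\quad(t\ge1).
\]
Together with $Y_t=0$, $L_t=0$ and $\gamma_t=\tr P_t$, they satisfy all
the constraints, so they are the optimal solutions. Every $P_t-I$ is
nonsingular.

Nevertheless $P_0\not\preceq\bar\gamma I$. Moreover, $F_0$ has the
eigenvalue $\frac9{10}>\sqrt{2/3}=\sqrt\rho$, so every induced norm of
$F_0$ exceeds $\sqrt\rho$. The proof of Theorem~\ref{thm:main} applies
without change. This situation does not arise in the simulations of
\cite{dai}, where $\bar\gamma\ge\gamma_0$ by construction.

\subsection{The rate}
Let $n=m=1$, $B=0$ and $A=\sqrt\rho$, for any $\bar\gamma\ge1$. Then
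$P_t=\gamma_t=\bar\gamma$ and $Y_t=L_t=0$ solve \eqref{eq:sdp} for all
$t$, and $x_t^2=\rho^tx_0^2$. Hence no smaller rate depending only on
$\bar\gamma$ is valid for all the systems covered by
Theorem~\ref{thm:main}.

\section{Conclusions}\label{sec:conc}

As long as Dai's programs remain feasible, geometric decay of the state
follows from the scalar inequality \eqref{eq:key} and the cost bound.
The same few lines cover the first step, singular $P_t-I$, and
suboptimal solutions. In Theorem~\ref{thm:main}, as in the original
theorem, feasibility at all times is a hypothesis.

\appendix[Proof of Proposition~\ref{prop}]

Fix $x\in\mathcal X$ and omit it from the notation. The deadbeat choice
\[
(k,p,\ell,\gamma)=(-a/b,\ 1,\ a^2/b^2,\ 1+a^2/b^2)
\]
is feasible and has cost at most $\bar\gamma$. Every feasible point
satisfies $1\le p\le\gamma$ and $k^2\le\ell\le\gamma$. The feasible
points with cost at most $\bar\gamma$ thus form a nonempty compact set.
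So the minimum $\gamma_*$ is attained, and every minimizer satisfies the
stated bounds.

For uniqueness, put $d(k):=1-(a+bk)^2$. A gain $k$ belongs to a feasible
point exactly when $d(k)>0$. The least cost for this gain is
$(1+k^2)/d(k)$, attained only at $p=1/d(k)$ and $\ell=pk^2$. It follows
that the quadratic polynomial $1+k^2-\gamma_*d(k)$ is nonnegative on
$\R$ and vanishes at every optimal gain. Its leading coefficient
$1+\gamma_*b^2$ is positive, so it has at most one zero. \qedp

\end{document}
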